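# Equilibrium Uniqueness in Quality-Aware Peer-to-Peer Crowdsensing: A Concavity Criterion and a Counterexample with Uniform Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** In peer-to-peer mobile crowdsensing, a user can sense data and sell it, buy it from a peer, or stay out. Jiang, Gao, Duan, and Huang proved that this game has a unique equilibrium when there is one quality grade and user types are uniform. For several grades they observed uniqueness in simulations and left it open. We study the game in which a request is served by sensors of the same grade, for any revenue sharing factor $\eta\in(0,1]$. We prove that an explicit concavity condition on the quality menu gives a unique equilibrium for any number of grades, any prices, and any type density. The condition is also necessary if this guarantee is required for every sub-menu. We then answer the open question negatively: with uniform types and pure quality-based pricing, some menus with many grades have at least two equilibria. In that same setting, sufficiently low prices restore uniqueness for every menu, provided the transmission cost is below the cost coefficient of the lowest grade.

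## 1 Introduction

### 1.1 Background and Motivations

Mobile crowdsensing collects measurements from users' own devices. When users trade these measurements directly, the server need not store them, but the supply of data depends on the users' incentives. A platform that sets prices therefore needs to know whether they determine a single market outcome.

Jiang, Gao, Duan, and Huang [1] modeled this market as the CrowdSensing Role Selection (CSRS) game. Their main theorem gives existence and uniqueness of the equilibrium for one quality grade and independent uniform values and costs. For several grades under pure quality-based pricing, they obtained existence but could not exclude multiple equilibria [1, Section 4.4]. A later version of the model for edge caching [2] also has a unique equilibrium, again for three roles and uniform types.

General uniqueness theorems for large games do not settle the question. Milchtaich [3] and Konishi [4] treat actions that become worse as they become more crowded. Bhattacharya and Makiranta [5] allow spillovers, but require that actions gaining users become weakly less attractive relative to actions losing users. The CSRS game violates these assumptions: if a grade gains both sensors and requesters, sensing it can become more attractive. Closest in spirit to our criterion is Milchtaich's characterization of the routing networks on which uniqueness holds for all populations [6].

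### 1.2 Solutions and Contributions

We address two questions. Which quality menus guarantee uniqueness for every population? Is the uniform population of [1] enough to guarantee it for every menu? Throughout, requests are served within their own grade. Our answers are the following.

- *A distribution-free criterion (Theorem 1).* For $\eta\in(0,1]$, a concave menu has a unique equilibrium for all prices and type densities. This includes the one-grade theorem of [1]. Every other menu has a sub-menu of two or three grades on which uniqueness fails for some prices and density.
- *A negative answer for uniform types (Theorem 2).* Uniqueness can fail under the assumptions of the quality-aware game in [1], even for menus arbitrarily close to linear. The number of grades is finite, but we do not compute it.
- *Uniqueness at low prices (Theorem 3).* For uniform types, $\eta=1$, and transmission cost below the lowest cost coefficient, an explicit price cap gives uniqueness without concavity.

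The proofs adapt several known tools. We compare two equilibria through the users who switch actions, as in [3]–[5]. Lemma 1 extends the planarity of power diagrams [7] to a pair of diagrams. Deducing multiplicity from a negative index is classical [8] and was recently used for congestion games in [9]. Appendix D uses a convex potential of the kind in [10], and Appendix G uses a largest-ratio comparison as in [11].

Section 2 gives the model. Sections 3 and 4 treat general and uniform types, and Section 5 concludes. The proofs are in the appendices.

## 2 System Model

### 2.1 Data Quality and User Model

A *menu* consists of $K$ grades with value coefficients $0<f_1<\dots<f_K$ and cost coefficients $0<g_1<\dots<g_K$. A *sub-menu* keeps a nonempty subset of the grades. There is a unit mass of users. Their types $(v,c)\in[0,1]^2$ have an arbitrary joint density, so $v$ and $c$ may be dependent.

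### 2.2 Pricing Scheme and User Behavior

The market parameters are a transmission cost $s\ge0$, a revenue sharing factor $\eta\in(0,1]$, and prices $0\le p_1\le\dots\le p_K$. In the notation of [1], $f_k=wf(q_k)$, $g_k=g(q_k)$, and $p_k=p\,h(q_k)$. Pure quality-based pricing is the case $\eta=1$.

A user becomes a sensor $S_k$ or a requester $R_k$ of some grade $k$, or an alien $A$. The payoffs are
$$\pi_{S_k}=vf_k-cg_k+\Phi_k,\qquad \pi_{R_k}=\eta(vf_k-s)-p_k,\qquad \pi_A=0,$$
where $\Phi_k$ is the average sharing benefit of grade $k$. A requester of grade $k$ pays
$$\beta_k(v)=(1-\eta)(vf_k-s)+p_k,$$
which is nonnegative whenever $\pi_{R_k}\ge0$.

### 2.3 Game Formulation

Given $\Phi$, ties occur only on finitely many lines, so almost every user has a unique best response. Let $N_k(\Phi)$ be the mass choosing $S_k$, and let $B_k(\Phi)$ be the total payment of those choosing $R_k$.

**Definition 1 (Game Equilibrium).** An equilibrium is the best-response profile to a vector $\Phi\ge0$ that satisfies
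$$\Lambda_k(\Phi):=\Phi_kN_k(\Phi)-B_k(\Phi)=0\quad\text{for all }k.$$
Profiles that agree almost everywhere are identified.

These are the equilibrium equations of [1].

## 3 Game Equilibrium Analysis with General Types

We first establish existence and then determine which menus guarantee uniqueness.

**Proposition 1 (Existence).** Every instance has an equilibrium.

### 3.1 Geometry of Users' Best Responses

Identify the actions with the points
$$S_k=(f_k,g_k),\qquad R_k=(\eta f_k,0),\qquad A=(0,0).$$
The payoff of an action is its inner product with $(v,-c)$ plus a term that does not depend on the type. Let $m_k=(g_{k+1}-g_k)/(f_{k+1}-f_k)$ be the extra cost per unit of extra value.

**Definition 2 (Concave Menu).** A menu is *$\eta$-concave* if $K=1$, or if
$$m_1\ge m_2\ge\dots\ge m_{K-1}\qquad\text{and}\qquad(1-\eta)f_1m_1\le g_1. \tag{1}$$

Under (1), the closed path $R_K,\dots,R_1,S_1,\dots,S_K,R_K$ makes one clockwise revolution and never turns counterclockwise. It therefore bounds a convex polygon.

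### 3.2 Uniqueness and Multiplicity

**Proposition 2.** If the menu is $\eta$-concave, the game has at most one equilibrium.

To see the idea, draw a segment between two actions whenever users switch between them from one equilibrium to another. A change in one grade's benefit must be sustained by a path of switches leading to another grade. In a convex polygon, these paths force the grades to move always in the same direction, so the feedback cannot close. Without concavity it can.

**Proposition 3.** If the menu is not $\eta$-concave, it has a sub-menu of two or three grades with at least two equilibria for $s=0$, some strictly increasing positive prices, and some type density.

The three propositions give the criterion.

**Theorem 1 (Existence and Uniqueness).** Fix $\eta\in(0,1]$ and a menu. The following are equivalent.

1. The menu is $\eta$-concave.
2. For every sub-menu, including the full menu, and for every transmission cost, price vector, and type density, the game has exactly one equilibrium.

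For $\eta=1$, every two-grade menu satisfies (1), so three is the smallest number of grades that permits multiplicity. For $\eta<1$, two grades can suffice.

## 4 Game Equilibrium Analysis with Uniform Types

In this section types are uniform on $[0,1]^2$ and $\eta=1$, as in [1, Section 4]. We can no longer place users where we like. Instead, we add grades that confine a small market to users whose cost is close to $1$.

### 4.1 Markets with Nearly Equal Grades

The following system is a limit of games with nearly equal grades. The coordinate $x$ is a magnified value-to-cost ratio, and $y=1/c-1$.

**Definition 3 (Strip System).** A strip system of depth $T\in(0,\infty]$ has finitely many grades, with distinct slopes $a_k\in\mathbb R$ and constants $\gamma_k\in\mathbb R$. Each grade is *traded* or *idle*, and the grades of least and greatest slope are idle. A traded grade has a constant $P_k$ and an unknown $\Phi_k$. An idle grade has $\Phi_k=0$. Put
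$$U_k(x,y)=a_kx-\gamma_k+(1+y)\Phi_k,\qquad r(x)=\max_{k\text{ traded}}(a_kx-P_k).$$
The *cell* $C_k$ is the part of $\mathbb R\times(0,T)$ where $U_k$ is largest, and $I_k$ is the interval where grade $k$ attains $r$. For each traded $k$, the equation is $\Lambda_k=\Phi_kN_k-B_k=0$, where
$$N_k=\iint_{C_k}\frac{dx\,dy}{(1+y)^3},\qquad B_k=\int_{I_k}\Big(r(x)-\max_lU_l(x,0)\Big)_+dx. \tag{2}$$

For bounded $\Phi$, the two extreme idle grades confine the traded cells to a region $|x|\le C(1+y)$. They also give the integrand of $B_k$ bounded support.

We call a system of equations of this form *negative* if it has Brouwer degree $-1$ on a bounded open set, on whose closure all payment terms $B_k$ are positive.

**Proposition 4.** For every sufficiently small $T>0$, there is a negative strip system of depth $T$.

**Proposition 5.** There is a negative strip system of depth $\infty$.

Proposition 4 comes from an explicit example with ten grades. For Proposition 5, we repeatedly add two grades that attract all the sensors beyond a chosen depth.

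### 4.2 Game Equilibrium

The equilibrium equations have total degree $+1$, so a region of degree $-1$ cannot contain all the equilibria.

**Theorem 2 (Multiplicity with Uniform Types).** There is an integer $K$ with the following property. For every $\varepsilon_0>0$, some $K$-grade game with uniform types, $\eta=1$, $s=0$, strictly increasing positive prices, and $|m_k-\tfrac12|<\varepsilon_0$ for all $k$ has at least two equilibria.

A menu with all $m_k=\frac12$ has a unique equilibrium by Theorem 1. Thus approximate concavity is not enough, even for uniform types. Low prices, however, do restore uniqueness.

**Theorem 3 (Uniqueness at Low Prices).** Let types be uniform, $\eta=1$, and $s<g_1$. Put $\psi=\min\{(g_1-s)/5,\ f_K\}$. If
$$p_K\le\frac{\psi^3}{16f_Kg_K},$$
then the equilibrium is unique.

The cap depends neither on the number of grades nor on the intermediate ones.

## 5 Conclusion

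For sharing within a grade, $\eta$-concavity is exactly the condition under which all sub-menus have a unique equilibrium for all prices and type densities. Uniform types alone do not guarantee uniqueness. We have not determined the smallest $K$ in Theorem 2, and our results do not cover the cross-quality sharing rule of [1, Section 5].

## Appendix A: Proof of Proposition 1

The map $\Lambda$ is continuous by dominated convergence. Fix $M>f_K+g_K$. If $\Phi_k=M$, sensing grade $k$ beats every request, so $B_k=0$. Hence
$$\Lambda_k\le0\ \text{ when }\Phi_k=0,\qquad \Lambda_k\ge0\ \text{ when }\Phi_k=M. \tag{3}$$
By the Poincaré–Miranda theorem, a continuous map satisfying (3) has a zero in $[0,M]^K$. ∎

## Appendix B: Proof of Proposition 2

Let $\Phi$ and $\Phi'$ give equilibria, and use primes for the second. Put $\delta(S_k)=\delta_k=\Phi'_k-\Phi_k$, and put $\delta=0$ on the other actions.

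Call $x\to x'$ a *switch* if $x\ne x'$ and a positive mass of types has unique best response $x$ under $\Phi$ and $x'$ under $\Phi'$. Every switch satisfies $\delta(x')>\delta(x)$. Call it *gaining* if $\delta(x)\ge0$, and *losing* if $\delta(x')\le0$.

**Lemma 1.** If $a\to a'$ is gaining, $b\to b'$ is losing, and the four actions are distinct, then the segments $aa'$ and $bb'$ are disjoint.

*Proof.* Take types $\theta$ and $\tilde\theta$ that make the two switches. The function
$$D(x)=\pi_x(\theta)-\pi_x(\tilde\theta)=\pi'_x(\theta)-\pi'_x(\tilde\theta)$$
is linear in the point $x$. Optimality under $\Phi$ gives $D(a)>D(b)$, and optimality under $\Phi'$ gives $D(a')>D(b')$. Next,
$$\pi_a(\theta)>\pi_{b'}(\theta),\qquad \pi_a(\tilde\theta)\le\pi'_a(\tilde\theta)<\pi'_{b'}(\tilde\theta)\le\pi_{b'}(\tilde\theta),$$
so $D(a)>D(b')$. Finally,
$$\pi'_{a'}(\theta)>\pi'_a(\theta)\ge\pi_a(\theta)>\pi_b(\theta),\qquad \pi'_{a'}(\tilde\theta)<\pi'_{b'}(\tilde\theta)\le\pi_{b'}(\tilde\theta)<\pi_b(\tilde\theta),$$
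so $D(a')>D(b)$. Thus $D$ strictly separates the segments. ∎

Call a grade $j$ *responsive* if $\delta_j(B'_j-B_j)>0$.

**Lemma 2.** If $\delta_k>0$ and $N'_k>0$, then $S_k$ is joined to some $S_j$ with $j$ responsive by an undirected, possibly empty, path of switches among sensors with $\delta>0$. If $\delta_k<0$ and $N_k>0$, the same holds among sensors with $\delta<0$.

*Proof.* By exchanging the two equilibria, it suffices to prove the first statement. Let $X$ be the component of $k$ in the graph of switches among sensors with $\delta>0$. Users who leave a grade in $X$ move to an action with larger $\delta$, and hence stay in $X$. So $\sum_XN'_l\ge\sum_XN_l$.

If no grade in $X$ were responsive, each $l\in X$ would satisfy
$$N'_l=B'_l/\Phi'_l\le B_l/\Phi'_l=(\Phi_l/\Phi'_l)N_l.$$
Since $\Phi_l/\Phi'_l<1$ and $N'_k>0$, this gives $\sum_XN'_l<\sum_XN_l$, a contradiction. ∎

Now suppose the two profiles differ. Then there is a switch $x\to x'$, and either $\delta(x')>0$ or $\delta(x)<0$. By Lemma 2, some grade $j_1$ is responsive.

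Let $j_n$ be responsive with $\delta_{j_n}>0$. Then $B'_{j_n}>B_{j_n}$. Payments are nonnegative and depend only on the type and grade, so some switch enters $R_{j_n}$. It must start at a sensor $S_k$ with $\delta_k<0$ and $N_k>0$. Lemma 2 extends it to a path $\Gamma_n$ of losing switches from $R_{j_n}$ to some $S_{j_{n+1}}$ with $j_{n+1}$ responsive. All vertices of $\Gamma_n$ after the first are sensors with $\delta<0$.

If $\delta_{j_n}<0$, the symmetric argument gives such a path of gaining switches through sensors with $\delta>0$. We obtain an infinite sequence $j_1,j_2,\dots$ along which $\delta$ alternates in sign. In particular, $K\ge2$.

The paths $\Gamma_n$ and $\Gamma_{n+1}$ share no vertex, so by Lemma 1 they are disjoint curves. They lie in the convex polygon of Section 3.1, where two curves with alternating boundary endpoints must meet. One joins $R_{j_n}$ to $S_{j_{n+1}}$, and the other joins $R_{j_{n+1}}$ to $S_{j_{n+2}}$. Therefore
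$$j_n<j_{n+1}\iff j_{n+1}<j_{n+2}.$$
The sequence is strictly monotone in a finite set, which is impossible. ∎

## Appendix C: Proofs of Proposition 3 and Theorem 1

The pair of grades $j<k$ is $\eta$-concave exactly when
$$\frac{f_j-x}{g_j}\le\frac{f_k-x}{g_k} \tag{4}$$
holds at $x=\eta f_j$. In that case (4) is strict for all $x>\eta f_j$. A menu that violates (1) has a sub-menu, which we relabel, of one of two kinds:

- **(a)** two grades that are not $\eta$-concave;
- **(b)** three grades with $m_1<m_2$, all of whose pairs are $\eta$-concave.

**Step 1: an indifferent type.** Let $s=0$ and $e_k=(f_k-\eta f_1)/g_k$. Fix a small $v_0>0$. For small $\alpha>0$, put
$$c_0=v_0\max_ke_k+2\alpha/g_1,\qquad p_k=\eta v_0(f_k-f_1)+\alpha,\qquad \Phi_k=g_k(c_0-v_0e_k)-\alpha>0.$$
The type $(v_0,c_0)$ is interior. It receives $\eta v_0f_1-\alpha>0$ from every action except $A$, and its payments are $\beta_k=v_0g_ke_k+\alpha$. If $k$ maximizes $e_k$, then $\Phi_k\to0$ as $\alpha\to0$.

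In case (a), $e_1>e_2>0$. In case (b), $e_1\le e_2$ and $e_2,e_3>0$. So for small $\alpha$,
$$\text{(a)}\quad\Phi_1\Phi_2<\beta_1\beta_2,\qquad\qquad\text{(b)}\quad\Phi_2\Phi_3<\beta_2\beta_3. \tag{5}$$

**Step 2: separating the ties.** Given numbers $\omega(x)$ for the actions $x\ne A$, call a set of these actions *exposed* if it is the set of maximizers of $\omega+\ell$ for some affine function $\ell$. Each member of an exposed pair is exposed by itself, as a slight tilt of $\ell$ shows.

In case (a), $e_1>e_2$ implies that the segments $R_1S_2$ and $R_2S_1$ are disjoint. Take $\ell$ positive on the first and negative on the second, and let $\omega=-|\ell|$. Then $\pm\ell$ expose $\{R_1,S_2\}$ and $\{S_1,R_2\}$.

In case (b), apply (4) at $x=\eta f_2$ with $j=1$, and at $x=\eta f_3$ with $k=3$. Together with $m_1<m_2$, this shows that $R_2S_1S_3R_3$ is a strictly convex quadrilateral with $S_2$ in its interior. Put $\omega=0$ at its corners and $\omega(S_2)=1$.

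Steep affine functions expose the sides $\{R_2,S_1\}$ and $\{S_1,S_3\}$. To expose $\{S_2,R_3\}$, take $\ell$ maximized on the quadrilateral only at $R_3$, scaled so that $\ell(R_3)-\ell(S_2)=1$. Choose $\omega(R_1)$ so negative that $R_1$ does not affect these three pairs. As an extreme point of the configuration, $R_1$ is still exposed by itself.

In both cases, replace $\Phi_k$ by $\Phi_k+\lambda\omega(S_k)$ and $p_k$ by $p_k-\lambda\omega(R_k)$, with $\lambda>0$ small. If $\ell$ has gradient $(\ell_1,\ell_2)$, the best responses of type $(v_0+\lambda\ell_1,\ c_0-\lambda\ell_2)$ are the maximizers of $\omega+\ell$. Thus each listed pair, and each single action other than $A$, is the best-response set of an interior type. Benefits and payments stay positive, prices stay positive and strictly increasing, and (5) persists at these types.

**Step 3: two equilibria.** Let $\Phi^\pm=\Phi\pm\varepsilon d$, with $d=(-1,1)$ in case (a) and $d=(1,-1,2)$ in case (b). From $\Phi^-$ to $\Phi^+$, the tied types move as follows:

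- (a) $R_1\to S_2$ and $S_1\to R_2$;
- (b) $R_2\to S_1$, $S_2\to R_3$, and $S_1\to S_3$.

Give them positive masses $\mu_1,\mu_2,\dots$ in the order listed. By (5), we can arrange that

- (a) $\beta_1\mu_1>\Phi_1\mu_2$ and $\beta_2\mu_2>\Phi_2\mu_1$;
- (b) $\mu_3>\mu_1$, $\beta_2\mu_1>\Phi_2\mu_2$, and $\beta_3\mu_2>\Phi_3\mu_3$.

Let $N_k^\pm$ and $B_k^\pm$ be the contributions of these types. The inequalities say that
$$d_k\big[(B_k^+-B_k^-)-\Phi_k(N_k^+-N_k^-)\big]>0\quad\text{for every }k. \tag{6}$$

Add mass $n_k$ at a type that strictly prefers $S_k$, and mass with total payment $b_k$ at a type that strictly prefers $R_k$. For small $\varepsilon$, both $\Phi^\pm$ give equilibria if
$$(\Phi_k\pm\varepsilon d_k)(n_k+N_k^\pm)=b_k+B_k^\pm.$$
These two equations determine $n_k$ and $b_k$. Subtracting them and using (6) gives $n_k\to+\infty$ as $\varepsilon\to0$, and then $b_k\to+\infty$. So both are positive for small $\varepsilon$.

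Normalize the total mass to one, and spread each atom uniformly over a small disc centered at it. Best responses under $\Phi^\pm$ are strict and payments are affine in $v$, so all $N_k$ and $B_k$ are preserved by the spreading. This proves Proposition 3. ∎

**Proof of Theorem 1.** By Propositions 1–3, it remains to check that (1) passes to sub-menus. The slopes of a sub-menu are nonincreasing. If its lowest grade is $j$, its first slope $m$ is at most $m_j$, and
$$g_j\ge g_1+m(f_j-f_1)\ge m(f_j-\eta f_1)\ge(1-\eta)f_jm.\qquad∎$$

## Appendix D: Proof of Proposition 4

We use the following standard properties of the Brouwer degree [12].

- A nonzero degree implies a zero, and the degree is unchanged when a closed set without zeros is removed.
- The degree is invariant under homotopies without boundary zeros, and hence under uniformly small perturbations.
- It is multiplicative for product maps. Near a nondegenerate zero, it is the sign of the Jacobian determinant.
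- It is unchanged by translating unknowns or by positively rescaling unknowns or equations.

Consequently, a system is negative if its rescaled equations and payment terms are uniformly close enough to those of a negative system. All limits in Appendices D–F are uniform on the compact sets of unknowns involved. Indeed, along any convergent sequence of unknowns, the integrands converge off finitely many lines, and the idle grades provide integrable bounds.

**Step 1: four equations.** Fix $L>6$. Let $Q$ be the concave piecewise linear function with $Q(0)=19$ and the following slopes.

| Interval | $(-\infty,-181]$ | $[-181,1]$ | $[1,2]$ | $[2,4]$ | $[4,5]$ | $[5,L]$ | $[L,\infty)$ |
|---|---|---|---|---|---|---|---|
| Slope | $1$ | $-1$ | $-2$ | $-3$ | $-4$ | $-6$ | $-8$ |

Its values at $-181,1,2,4,5$ are $200,18,16,10,6$. It is positive exactly on $(-381,6)$, and $\int_0^6Q=72.5$. Let $t\in(0,1)$ solve $381t+t^2/2=72.5$. Then
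$$\int_{\mathbb R}Q_+=\int_{-\infty}^0(Q+t)_+. \tag{7}$$

In this appendix we label grades by their slopes. Write $V=-Q-t$ as the maximum of lines $kx+u_k$ with $k\in\{-1,1,2,3,4,6,8\}$, and put $u_0=-218-t$. Regard $u=(u_6,u_3,u_1,u_0)$ as unknowns near these base values, so that $V$ depends on $u$.

Partition $\{(x,z):0<z<1\}$ according to the largest among these seven functions and the function $u_0+218z$ of grade $0$. Let $A_k$ be the area belonging to grade $k$, and let $r(x)=\max\{0,5x,7x-6\}$. Define
$$E_6=A_6-\kappa_6(r-V)(3),\qquad E_3=A_3-\kappa_3(r-V)(0),$$
$$E_1=A_1-\kappa_1(r-V)(0),\qquad E_0=218A_0-\int_{-\infty}^0(r-V)_+.$$

At the base point, grade $0$ occupies $z>1-Q(x)/218$, so $E_0=0$ by (7). Also
$$A_1=91,\qquad A_3=\tfrac{410}{218},\qquad A_6=L-5-\tfrac3{218}.$$
The other three equations hold if we fix the constants
$$\kappa_1=\frac{A_1}{19+t},\qquad \kappa_3=\frac{A_3}{19+t},\qquad \kappa_6=\frac{A_6}{28+t}.$$

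For $k=1,3,6$, raising $u_k$ moves each vertical side of cell $k$ outward, at a rate equal to the reciprocal of the slope jump there. It also moves the boundary with grade $0$ at rate $1/218$. In the order $(6,3,1,0)$, the Jacobian of $E$ at the base point is therefore
$$\begin{pmatrix}
\frac{216}{218}&\kappa_6&0&-\frac1{218}\\[2pt]
0&\frac{412}{218}&\kappa_3&-\frac2{218}\\[2pt]
0&0&\frac{391}{218}+\kappa_1&-\frac{182}{218}\\[2pt]
-1&-2&-1&387
\end{pmatrix}.$$
Only $\kappa_6$ depends on $L$, and it tends to infinity with $L$. Its cofactor is $-\frac2{218}\big(91\kappa_3-\kappa_1-\frac{391}{218}\big)$. This is negative because
$$91\kappa_3-\kappa_1=\frac{91\cdot192}{218(19+t)}>4.$$
Fix $L$ so large that the determinant is negative. Then $E$ has degree $-1$ on a small ball $O$ about the base point.

**Step 2: ten grades.** A *flat system* is defined like a strip system, with payoffs $U_k=a_kx+u_k+\varphi_kz$ on $0<z<1$. A traded grade has a fixed $\varphi_k>0$ and an unknown $u_k$. An idle grade has $\varphi_k=0$ and a fixed $u_k$. The equations are
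$$F_k=\varphi_k\operatorname{area}(C_k)-B_k=0,$$
with $B_k$ as in (2).

Take idle grades $-1,2,4,8$ with the intercepts of Step 1. Take traded grades $0,1,3,5,6,7$ with
$$\varphi_0=218,\qquad\varphi_1=\varphi_3=\varphi_6=\varepsilon,\qquad\varphi_5=\varphi_7=1/\varepsilon.$$
Choose the $P_k$ so that the request envelope is zero on $I_0=(-\infty,0]$ and the consecutive intervals $I_1,I_3,I_5,I_6$ have lengths $\varepsilon\kappa_1,\varepsilon\kappa_3,3,\varepsilon\kappa_6$. The rest of the line is $I_7$. As $\varepsilon\to0$, this envelope tends to the function $r$ of Step 1.

For $k=5,7$, write $u_k=w_k-1/\varepsilon$ and $\zeta=(1-z)/\varepsilon$, so that $U_k=kx+w_k-\zeta$. For bounded $w$, these two cells are uniformly bounded in $(x,\zeta)$, because they must beat the idle grades $-1$ and $8$. So they have area $O(\varepsilon)$ and do not reach $z=0$. Hence
$$F_0\to E_0,\qquad F_k/\varepsilon\to E_k\quad(k=1,3,6).$$

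Integrating over $\zeta$ shows that $(F_5,F_7)\to\nabla_w\Psi$, where
$$\Psi=\frac12\int_{\mathbb R}\Big(\max\{5x+w_5,\,7x+w_7\}-\max\{V(x),\,u_0+218\}\Big)_+^2dx-b_5w_5-b_7w_7.$$
Here $b_5=\int_0^3(r-V)_+$ and $b_7=\int_3^\infty(r-V)_+$ are positive on $\overline O$.

The function $\Psi$ is convex and continuously differentiable in $w$. Its first term is at least $\frac12(\max\{w_5,w_7\}-C)_+^2$ for a constant $C$, as one sees by integrating over $[0,1]$. Thus $\Psi\to\infty$ as $|w|\to\infty$, uniformly for $u\in\overline O$. On the boundary of a large disc $D$,
$$w\cdot\nabla_w\Psi\ge\Psi(w)-\Psi(0)>0.$$
The linear homotopy from $(E,\nabla_w\Psi)$ to $(E,w)$ therefore has no zero on the boundary of $O\times D$. So the limit has degree $-1$. Its payment terms are positive, and hence the flat system is negative for small $\varepsilon$.

**Step 3: shallow strips.** Fix this negative flat system. Define a strip system of depth $T$ with the same slopes and $P_k$. Put $\gamma_k=-u_k$ for idle grades and $\gamma_k=\varphi_k/T$ for traded grades. Substituting $\Phi_k=\varphi_k/T+u_k$ and $y=Tz$ gives, for traded $k$,
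$$U_k=a_kx+u_k+(\varphi_k+Tu_k)z,\qquad \Lambda_k=(\varphi_k+Tu_k)\iint_{C_k}\frac{dx\,dz}{(1+Tz)^3}-B_k.$$
As $T\to0$, we have $\Lambda\to F$, with the same payment terms. So the strip system is negative for all small $T$. ∎

## Appendix E: Proof of Proposition 5

For $i=0,1$, put $M_i(T)=\int_0^Ty^i(1+y)^{-3}dy$. Since $(1+y)^{-3}<1$ for $y>0$, we have $M_0<T$ and $M_0^2<2M_1$.

**Lemma 3.** Suppose negative strip systems exist at all depths in $(0,T_*)$. If $T\in(0,\infty]$ and $M_0(T)<T_*$, then one exists at depth $T$.

*Proof.* Choose $\tau$ with $M_0<\tau<\min\{T,T_*\}$, so close to $M_0$ that
$$d:=\frac{(\tau-M_0)^2+2M_1-M_0^2}{\tau-M_0}>2\tau.$$
Take a negative system of depth $\tau$, with degree $-1$ on $O$. Write $\Lambda^\sigma$ for its equations when its depth is changed to $\sigma$.

We build a system of depth $T$. Replace the old data $(a_k,\gamma_k,P_k)$ by $(\varepsilon a_k,\varepsilon^2\gamma_k,\varepsilon^2P_k)$, and write the old unknowns as $\varepsilon^2\Phi_k$. Then add two grades:

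- a traded grade with slope $1$, $\gamma=1+\tau$, $P=\sqrt\varepsilon$, and unknown $\xi$;
- an idle grade with slope $2$ and $\gamma=d$.

For small $\varepsilon$, the slopes are distinct and the extreme ones are idle. With $h=1+\tau-\xi$, the new payoffs are $x-h+\xi y$ and $2x-d$. Restrict $\xi$ to a small open interval $J$ about $1$, on whose closure $\xi>0$, $0<h<d/2$, and $h/\xi<T$.

*The new equation.* For fixed $(x,y)$, all old payoffs tend to zero. The new traded cell therefore tends to $\{h-\xi y<x<d-h+\xi y\}$. Its request interval tends to $[0,\infty)$, and its payment term tends to
$$\int_0^d\min\{x,h,d-x\}\,dx=h(d-h)>0.$$
So its equation tends to
$$G(\xi)=\xi\big[(d-2h)M_0+2\xi M_1\big]-h(d-h).$$
The choice of $d$ gives $G(1)=0$. Since $h$ decreases in $\xi$ and $h<d/2$, the function $G$ is strictly increasing on $\overline J$.

*The old equations.* Put $x=\varepsilon\hat x$. The old payoffs become $\varepsilon^2U_k(\hat x,y)$, while the new payoffs tend to $\xi y-h$ and $-d$. In the limit, the old cells are cut off at depth $h/\xi$.

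The old payment integrands are supported on bounded $\hat x$. There, for small $\varepsilon$, the new request line and the new payoffs at $y=0$ lie below all the old ones. So the old payment terms are exactly multiplied by $\varepsilon^3$. After division by $\varepsilon^3$, the old equations tend to $\Lambda^{h/\xi}(\Phi)$.

*The degree.* The limit on $O\times J$ is $(\Lambda^{h/\xi}(\Phi),G(\xi))$. Move the depth linearly from $h/\xi$ to $\tau$. Every zero has $\xi=1$, where the two depths agree, so no boundary zero appears. The degree is that of the product map $(\Lambda^\tau,G)$, which is $-1$. ∎

Let $T_*$ be the supremum of the numbers below which every positive depth admits a negative system. Proposition 4 gives $T_*>0$. If $T_*$ were finite, then $M_0(T_*)<T_*$, and by continuity Lemma 3 would cover all depths up to some number beyond $T_*$. Hence $T_*=\infty$. Since $M_0(\infty)=\frac12$, Lemma 3 also gives depth $\infty$. ∎

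## Appendix F: Proof of Theorem 2

Fix a negative system of depth $\infty$, with degree $-1$ on $O$. Let $K$ be its number of grades, and order them by slope. For idle grades, set $P_k=\gamma_k+1$. Define a game with uniform types, $\eta=1$, $s=0$, and
$$f_k=4+\varepsilon a_k,\qquad g_k=1+\tfrac12\varepsilon a_k+\varepsilon^2\gamma_k,\qquad p_k=1+\tfrac12\varepsilon a_k+\varepsilon^2P_k.$$
For small $\varepsilon$, these sequences are positive and strictly increasing, and $m_k=\frac12+O(\varepsilon)$.

Give the idle grades benefit zero. They have $p_k>g_k$, so requesting an idle grade is strictly worse than sensing it. Their equilibrium equations thus hold identically. Write the benefits of the $n$ traded grades as $\varepsilon^2\Phi_k$.

**Sensors.** Substitute $c=1/(1+y)$ and $v=c(\frac12+\varepsilon x)$. Then
$$\pi_{S_k}=4v-c+\varepsilon^2c\,U_k(x,y),\qquad dv\,dc=\varepsilon(1+y)^{-3}dx\,dy.$$
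For fixed $(x,y)$ with $y>0$, the type lies in the unit square once $\varepsilon$ is small. Its sensing payoffs tend to $c>0$, and its requesting payoffs tend to $2c-1<c$. So it senses the grade that maximizes $U_k$. By dominated convergence, the mass of sensors of a traded grade is $\varepsilon(N_k+o(1))$, with $N_k$ as in (2).

**Requesters.** Now substitute $v=\frac12+\varepsilon x$. The best traded request yields $4v-1+\varepsilon^2r(x)$. Sensing grade $l$ yields $4v-1+\varepsilon^2U_l(x,0)+(1-c)g_l$. A request can win only for bounded $x$, where it also beats $A$. The total payment to a traded grade is therefore
$$p_k\,\varepsilon^3\int_{I_k}\Big(\min_l\frac{r(x)-U_l(x,0)}{g_l}\Big)_+dx=\varepsilon^3(B_k+o(1)).$$

**Two equilibria.** The game's $n$ equations, divided by $\varepsilon^3$, converge to those of the strip system. For small $\varepsilon$, they have degree $-1$ on $\varepsilon^2O$ and hence a zero there. At every such zero the payments to traded grades are positive. So their benefits and sensor masses are positive, and the zero lies in $(0,M)^n$, with $M$ as in Appendix A.

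Suppose that $[0,M]^n$ contained no zero outside $\varepsilon^2O$. The degree on the open box would then be $-1$. But by (3), the linear homotopy to the identity map minus the center of the box has no boundary zero, so this degree is $+1$. Hence there is a second zero in $[0,M]^n$.

The two zeros give different profiles. Indeed, the first profile has sensors of every traded grade, so it determines each benefit as total payment divided by sensor mass. ∎

## Appendix G: Proof of Theorem 3

**A bound on the benefits.** Suppose an equilibrium has some $\Phi_k>\psi$. The types with $vf_K+cg_K<\psi/2$ form a triangle of area $\psi^2/(8f_Kg_K)$ in the unit square. Each of them can earn more than $vf_K+\psi/2$, so each senses a grade whose benefit exceeds $\psi/2$. Then
$$\sum_k\Phi_kN_k>\frac{\psi^3}{16f_Kg_K}\ge p_K\ge\sum_kB_k,$$
a contradiction. Since also $p_K\le\psi$, every equilibrium satisfies
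$$H_k:=g_k-s-p_k-\Phi_k\ge3\psi\ge3\Phi_k. \tag{8}$$

**Comparing two equilibria.** Set $\Phi_k=0$ whenever $N_k=0$, which does not change the profile. Suppose two such equilibrium vectors $\Phi$ and $\Phi'$ differ. Let $\lambda>1$ be the largest of all the ratios $H'_k/H_k$ and $H_k/H'_k$. By symmetry, assume that $H'_j=\lambda H_j$.

Then $\Phi_j>\Phi'_j\ge0$, so $N_j>0$ and $B_j>0$. Write $r_k(v)=vf_k-s-p_k$. Since grade $j$ has requesters, some $v_*\in[0,1]$ satisfies $r_j(v_*)\ge\max\{0,r_k(v_*)\}$ for all $k$.

With $y=1-c$, the sensing payoff is $r_k(v)+yg_k-H_k$. A type that senses grade $j$ under $\Phi'$ satisfies
$$(r_j-r_k)(v)+y(g_j-g_k)\ge H'_j-H'_k\ge\lambda(H_j-H_k).$$
The same inequality compares $S_j$ with $R_k$ if $g_k,H_k,H'_k$ are replaced by zero, and with $A$ if $r_k$ is replaced by zero as well. Since $r_j-r_k$ is affine and nonnegative at $v_*$, the type $(v_*+(v-v_*)/\lambda,\ y/\lambda)$ has $S_j$ as a best response under $\Phi$. This contraction maps the square into itself, so $N'_j\le\lambda^2N_j$.

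For each $v$ at which $R_j$ is the best non-sensing action, the requesters under $\Phi$ are the types with
$$y<\min\Big\{1,\ \min_k\frac{H_k+r_j(v)-r_k(v)}{g_k}\Big\}.$$
Here $r_j(v)\ge r_k(v)$ and $H'_k\ge H_k/\lambda$, so $B'_j\ge B_j/\lambda$. Combining the two bounds with (8) gives
$$\Phi'_j\ge\lambda^{-3}\Phi_j>\big(1-3(\lambda-1)\big)\Phi_j\ge\Phi_j-(\lambda-1)H_j=\Phi'_j,$$
a contradiction. ∎
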